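# Numerical rank and phase space volume of multivariate Laplace kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical rank of a Fourier kernel is governed by a volume in phase space. We prove a counterpart for the kernel $e^{-\langle y,\xi\rangle}$ in $d$ dimensions, with frequencies $\xi$ in a convex body, a log-concave weight in $\xi$, and maximum scaled to one for each $y$. Its rank for uniform accuracy $\varepsilon$ agrees, up to $d$-th powers of constants, with the volume of the set on which the kernel is at least $\varepsilon$. The upper bound assumes $\varepsilon\le e^{-d}$ and a thickness condition on the spatial domain. The lower bound assumes that $\varepsilon$ is below a negative power of this volume, and such a condition cannot be dropped. For the Laplace transform on a truncated convex cone, we express the volume by the Funk geometry of the cone.

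**Key words.** discrete Laplace transform, low rank approximation, Kolmogorov widths, convex cones, Funk geometry.

**AMS subject classifications.** 65F55, 41A46, 44A10, 65T50, 52A20.

## 1. Introduction

Fast summation schemes replace a kernel, or blocks of it, by short sums of products. For the Fourier kernel on large domains, the necessary number of terms is proportional to the product of the volumes of the two domains [10]. For the Laplace kernel $e^{-y\xi}$ on $[0,1]\times[0,R]$, Rokhlin [15] obtained a fast transform from dyadic partitions; see [4, 11] for related singular value estimates. Kunis and Melzer [8] combined this transform with a nonequispaced FFT to evaluate polynomials in the unit disk, at the price of one FFT per separated term. They remark that their ideas extend to several variables, and on boxes this can be done by tensor products.

However, $e^{-\langle y,\xi\rangle}$ is bounded whenever $y$ lies in a convex cone and $\xi$ in the dual cone. We ask which quantity then replaces the number of dyadic intervals, and whether it gives the true rank. Throughout, $\lambda:=\log(1/\varepsilon)$.

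If $0\le\langle y,\xi\rangle\le R$ and $\lambda\le R$, the optimal polynomial approximation of the exponential [2] gives rank $\mathcal O((R\lambda)^{d/2})$ for fixed $d$, whatever the shape of the domains. Its optimality concerns the degree, not the rank. Randomized entrywise approximations [5, 13] are efficient for moderate accuracy. Pluripotential theory gives width asymptotics for holomorphic functions on fixed sets as $\varepsilon\to0$, see [3] and its references. We are not aware of matching rank bounds that are uniform in the domains and the dimension.

Our answer is the volume
$$V:=\bigl|\{(y,\xi)\in Y\times\Omega:\ \kappa(y,\xi)\ge\varepsilon\}\bigr|,$$
where $\Omega$ is a convex body and $\kappa$ is a weighted and normalized Laplace kernel as in Section 2. Theorems 3.3 and 4.3 show that the $\varepsilon$-rank satisfies
$$5000^{-d}\,V\ \le\ r_\varepsilon\ \le\ (128/\gamma)^d\,V. \tag{1.1}$$
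The upper bound needs $\lambda\ge d$ and a $\gamma$-thick set $Y$. The lower bound holds for every bounded Borel set $Y$, provided that $\lambda\ge\max\{9,2\log(|Y||\Omega|)\}$ or $\lambda\ge3200d^2\log(e+V)$. The constants are not optimized.

Truncated cones of bandwidth $R\ge\lambda$ are always thick. For a fixed cone, $R/\lambda$ large, and $\varepsilon$ polynomially small in $R$, the rank has order $(\lambda\log(R/\lambda))^d$ if the cone is polyhedral. It has order $\lambda^d(R/\lambda)^{(d-2)/2}$ for the Lorentz cone, $d\ge3$.

The upper bound uses a covering argument familiar from sections of convex functions [6] and Macbeath regions [1]. The main contribution is the lower bound. We show that any space which approximates the real exponentials also approximates oscillating ones, and hence contains sharply peaked functions. Counting dimensions by the diagonal of a reproducing kernel is in the spirit of [10], and a related link between holomorphic functions on tubes and volume products appears in [12].

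## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a convex body, $\phi:\Omega\to\mathbb R$ continuous and convex, and $Y\subset\mathbb R^d$ a nonempty bounded Borel set. We write $|\cdot|$ for volume and $K^\circ$ for the polar of $K$. For $y\in\mathbb R^d$ and $\xi\in\Omega$, set
$$D(y,\xi):=\langle y,\xi\rangle+\phi(\xi)-\min_{\xi'\in\Omega}\bigl(\langle y,\xi'\rangle+\phi(\xi')\bigr),\qquad \kappa:=e^{-D},$$
and let $\xi_y$ be a point with $D(y,\xi_y)=0$. If $\phi=0$, $0\in\Omega$, and $\langle y,\xi\rangle\ge0$ on $Y\times\Omega$, then $\kappa$ is the Laplace kernel there. A quadratic $\phi$ gives Gaussian kernels.

For $\varepsilon\in(0,1)$, the *$\varepsilon$-rank* $r_\varepsilon$ is the least $r$ for which there are bounded complex Borel functions $a_s,b_s$ with
$$\Bigl|\kappa(y,\xi)-\sum_{s=1}^ra_s(y)b_s(\xi)\Bigr|\le\varepsilon\qquad\text{on }Y\times\Omega. \tag{2.1}$$
For kernel matrices, this is the norm $\|\cdot\|_{1\to\infty}$ used in [8]. We define
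$$F_y:=\{\xi\in\Omega:D(y,\xi)\le\lambda\},\qquad w(y):=|F_y|,\qquad V=\int_Yw(y)\,dy.$$
Each $F_y$ is a convex body. It induces the norm
$$\|\eta\|_y:=\frac1\lambda\max_{\xi,\xi'\in F_y}\langle\eta,\xi-\xi'\rangle$$
with unit ball $B_y:=\lambda(F_y-F_y)^\circ$. We use two published inequalities: $|F-F|\le4^d|F|$ for convex bodies [14], and $|K||K^\circ|\ge\pi^d/d!$ for origin symmetric convex bodies [9]. Together they give
$$w(y)\,|B_y|\ge(\pi\lambda/4)^d/d!. \tag{2.2}$$

Convexity of $D(y,\cdot)$ implies
$$\{\xi:D(y,\xi)\le t\lambda\}\subset\xi_y+t(F_y-\xi_y),\qquad t\ge1, \tag{2.3}$$
and therefore
$$|\langle\eta,\xi-\xi_y\rangle|\le\|\eta\|_y\max\{\lambda,D(y,\xi)\}. \tag{2.4}$$
Finally, inserting the definition of $D$ shows
$$D(y+\eta,\xi)=D(y,\xi)+D(y+\eta,\xi_y)+\langle\eta,\xi-\xi_y\rangle. \tag{2.5}$$

**Lemma 2.1.** *If $\|\eta\|_y\le\frac12$, then the norms $\|\cdot\|_y$ and $\|\cdot\|_{y+\eta}$ agree within a factor $2$, and $w(y)$ and $w(y+\eta)$ agree within a factor $2^d$.*

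*Proof.* Choosing $\xi=\xi_{y+\eta}$ in (2.5) and using (2.4) gives $D(y+\eta,\xi_y)\le\lambda/2$. Hence $\xi\in F_y$ implies $D(y+\eta,\xi)\le2\lambda$. Conversely, $\xi\in F_{y+\eta}$ implies
$$D(y,\xi)\le\lambda+\tfrac12\max\{\lambda,D(y,\xi)\},$$
so $D(y,\xi)\le2\lambda$. By (2.3), each of $F_y$ and $F_{y+\eta}$ lies in a translate of twice the other. ∎

## 3. A generalization of Rokhlin's partition

For $e^{-y\xi}$ with $\xi\in[0,R]$ and $y\ge0$, we have $B_y=\max\{y,\lambda/R\}\cdot[-1,1]$. Thus the sets $y+\frac12B_y$ generalize the dyadic intervals.

**Definition 3.1.** For $\gamma\in(0,1]$, the set $Y$ is *$\gamma$-thick* if
$$\bigl|Y\cap(y+\tfrac1{10}B_y)\bigr|\ge\gamma^d\,\bigl|\tfrac1{10}B_y\bigr|\qquad\text{for all }y\in Y.$$

Some such condition is needed for an upper bound, since $V=0$ for a finite set $Y$.

**Lemma 3.2.** *A $\gamma$-thick set $Y$ has a Borel partition $Y_1,\dots,Y_M$ with $Y_m\subset z_m+\frac12B_{z_m}$, $z_m\in Y$, and*
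$$M\le\Bigl(\frac{80}{\pi\gamma\lambda}\Bigr)^dd!\,V.$$

*Proof.* Choose a maximal family of points $z_m\in Y$ such that the sets $z_m+\frac1{10}B_{z_m}$ are pairwise disjoint. It is finite because $Y$ is bounded and $B_y\supset\lambda(\Omega-\Omega)^\circ$.

For $y\in Y$, the set $y+\frac1{10}B_y$ meets some $z_m+\frac1{10}B_{z_m}$ in a point $x$. Applying Lemma 2.1 twice gives
$$\|y-z_m\|_{z_m}\le4\|y-x\|_y+\|x-z_m\|_{z_m}\le\tfrac12.$$
So the sets $z_m+\frac12B_{z_m}$ cover $Y$, and we assign each point to the first one containing it. Lemma 2.1, thickness, and (2.2) yield
$$V\ge\sum_m2^{-d}w(z_m)\,(\gamma/10)^d|B_{z_m}|\ge M\,\frac{(\pi\gamma\lambda/80)^d}{d!}.\qquad∎$$

**Theorem 3.3.** *If $\lambda\ge d$ and $Y$ is $\gamma$-thick, then $r_\varepsilon\le(128/\gamma)^dV$.*

*Proof.* Let $y=z+\eta\in Y_m$ with $z=z_m$, and put $t:=\langle\eta,\xi-\xi_z\rangle$. By (2.5) and (2.4),
$$\kappa(y,\xi)=\kappa(z,\xi)\,\kappa(y,\xi_z)\,e^{-t},\qquad |t|\le\tfrac12\max\{\lambda,D(z,\xi)\}.$$
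If $D(z,\xi)>2\lambda$, then $\kappa(y,\xi)\le e^{-D(z,\xi)/2}\le\varepsilon$, and we approximate by zero.

Otherwise $|t|\le\lambda$ and $|t|-D(z,\xi)\le\lambda/2$. We replace $e^{-t}$ by its Taylor polynomial of degree less than $q:=\lceil4\lambda\rceil$. The error is at most
$$e^{\lambda/2}\frac{\lambda^q}{q!}\le e^{\lambda/2}\Bigl(\frac e4\Bigr)^{4\lambda}\le\varepsilon.$$
For each $\xi$, the approximation on $Y_m$ is $\kappa(\cdot,\xi_z)$ times a polynomial of total degree less than $q$. It therefore has rank at most $\binom{q-1+d}{d}\le(5\lambda)^d/d!$. Lemma 3.2 and $400/\pi<128$ give the assertion. ∎

## 4. A lower bound by complex frequencies

Let (2.1) hold, let $\mathcal S$ be the span of the functions $a_s$, and let $\operatorname{dist}$ refer to the supremum norm on $Y$. Fix $y\in Y$ and write the spatial variable as $y+\eta$. We set
$$F:=F_y-\xi_y,\qquad a(\eta):=D(y+\eta,\xi_y),\qquad E_\sigma(y+\eta):=e^{-a(\eta)-\langle\eta,\sigma\rangle},\quad\sigma\in\mathbb C^d,$$
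where the pairing is bilinear. Note that $a\ge0$ and $a(0)=0$.

If $0<s\le1$ and $\sigma\in sF$, then $D(y,\xi_y+\sigma)\le s\lambda$ by convexity. By (2.5), we have $E_\sigma=e^{D(y,\xi_y+\sigma)}\kappa(\cdot,\xi_y+\sigma)$. Hence
$$\sup_{\mathbb R^d}|E_\sigma|\le e^{s\lambda},\qquad\operatorname{dist}(E_\sigma,\mathcal S)\le e^{s\lambda}\varepsilon,\qquad\sigma\in sF. \tag{4.1}$$

**Lemma 4.1.** *Let $H$ be convex and origin symmetric, $c+H\subset F$, $0<s\le1$, and $\theta\in\frac s2H$. Then*
$$\operatorname{dist}(E_{sc+i\theta},\mathcal S)\le e^{s\lambda}\varepsilon^{1/2}.$$

*Proof.* Let $\ell$ be a functional of norm one on the bounded Borel functions on $Y$ that vanishes on $\mathcal S$. Since $Y$ is bounded, the function $g(\zeta):=e^{-s\lambda}\ell(E_{sc+2\zeta\theta})$ is entire. The modulus of $E_\sigma$ depends only on $\operatorname{Re}\sigma$. So (4.1) gives $|g|\le1$ on the strip $|\operatorname{Re}\zeta|\le1$ and $|g|\le\varepsilon$ on $[-1,1]$.

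In the upper half of this strip, the harmonic measure of $[-1,1]$ at $\zeta=\tau+iv$ is
$$\frac2\pi\arctan\frac{\cos(\pi\tau/2)}{\sinh(\pi v/2)}.$$
At $\zeta=i/2$ it exceeds $\frac12$, because $\sinh(\pi/4)<1$. The two constants theorem gives $|g(i/2)|\le\varepsilon^{1/2}$, and the Hahn–Banach theorem completes the proof. ∎

The center $c$ has to lie well inside $F$, so $|E_{sc}|$ need not be largest at $y$. We correct this by a polynomial in one real exponential.

**Lemma 4.2.** *Let $\lambda\ge9$. For every $y\in Y$ there is a continuous function $p$ on $\mathbb R^d$ with*
$$p(y)=1,\qquad\operatorname{dist}(p,\mathcal S)\le\varepsilon^{1/4},\qquad\int_{\mathbb R^d}|p|^2\le\frac{1810^d}{w(y)}.$$
*If $\lambda\ge3200d^2$, then moreover $|p(y+\eta)|\le\exp(-\lambda/(3200d^2))$ for $\|\eta\|_y>\frac12$.*

*Proof.* We first choose the center. Since
$$\int_F|F\cap(2c-F)|\,dc=2^{-d}|F|^2,$$
there is $c_1\in F$ such that the symmetric body $H_1:=(F-c_1)\cap(c_1-F)$ has volume at least $2^{-d}w(y)$, as in [16].

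Next, choose $b_1,\dots,b_d\in F-F$ with maximal determinant in modulus. By Cramer's rule, all points of $F-F$ have coordinates in $[-1,1]$ with respect to this basis. The body $F$ contains a translate of each segment $[0,b_j]$. Averaging these segments shows
$$c_2+H_2\subset F,\qquad H_2:=\frac1{2d}\sum_{j=1}^d[-b_j,b_j],$$
for some $c_2$. With $c:=\frac12(c_1+c_2)$ and $H:=\frac12(H_1+H_2)$, we have $c+H\subset F$.

Now let $m:=\lfloor\lambda/9\rfloor$, $s_j:=j/(2\lambda)$, and
$$G(t):=\Bigl(e^{t/(2\lambda)}\bigl(2-e^{t/(2\lambda)}\bigr)\Bigr)^m=\sum_{j=m}^{2m}g_je^{s_jt}.$$
Then $G(0)=1$, $\sum_j|g_j|=3^m$, and $\frac1{36}\le s_m\le s_j\le m/\lambda\le\frac19$. For $t:=-\langle\eta,c\rangle$, we claim
$$e^{-a(\eta)}|G(t)|\le1. \tag{4.2}$$
If $e^{t/(2\lambda)}\le2$, then $0\le G(t)\le1$. Otherwise $t>\frac43\lambda$ and $|G(t)|\le e^{mt/\lambda}\le e^{t/9}$. In this case (4.1) with $\sigma=c$ and $s=1$ gives $a(\eta)\ge t-\lambda>t/4$. This proves (4.2).

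For the oscillating factor, put $n:=\lceil\lambda/(3200d^2)\rceil$. Let $\theta_1$ be uniformly distributed on $\frac{s_m}4H_1$, and let $\theta_2:=\frac{s_m}{8d}\sum_j\tau_jb_j$. Here each $\tau_j$ is the mean of $n$ uniform variables on $[-1,1]$, and all variables are independent. Then $\theta:=\theta_1+\theta_2\in\frac{s_m}2H$. With $P_k(\eta):=\mathbb E\,e^{-i\langle\eta,\theta_k\rangle}$, define
$$p(y+\eta):=e^{-a(\eta)}G(-\langle\eta,c\rangle)P_1(\eta)P_2(\eta)=\sum_{j=m}^{2m}g_j\,\mathbb E\,E_{s_jc+i\theta}(y+\eta).$$
Clearly $p(y)=1$. Lemma 4.1 gives
$$\operatorname{dist}(p,\mathcal S)\le(3e)^m\varepsilon^{1/2}\le\varepsilon^{1/4},$$
since $\log(3e)<\frac94$. By (4.2), $|P_2|\le1$, and Plancherel's theorem,
$$\int|p|^2\le\int|P_1|^2=\frac{(2\pi)^d}{|\frac{s_m}4H_1|}\le\frac{(576\pi)^d}{w(y)}\le\frac{1810^d}{w(y)}.$$

Finally, let $\lambda\ge3200d^2$, so that $n\le\lambda/(1600d^2)$. If $\|\eta\|_y>\frac12$, then $|\langle\eta,b_j\rangle|>\lambda/(2d)$ for some $j$. We have
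$$P_2(\eta)=\prod_{j=1}^d\Bigl(\frac{\sin x_j}{x_j}\Bigr)^n,\qquad x_j:=\frac{s_m\langle\eta,b_j\rangle}{8dn},$$
and for that index $|x_j|\ge\lambda/(576d^2n)>e$. Thus $|p(y+\eta)|\le|P_2(\eta)|\le e^{-n}$. ∎

**Theorem 4.3.** *Let $Y$ be any bounded Borel set, and assume one of the conditions*

(i) $\lambda\ge\max\{9,\,2\log(|Y||\Omega|)\}$,

(ii) $\lambda\ge3200d^2\log(e+V)$.

*Then $r_\varepsilon\ge5000^{-d}V$.*

*Proof.* Let $\mu$ be the measure $dy$ on $Y$ in case (i), and $w(y)\,dy$ in case (ii). Choose a basis of $\mathcal S$ consisting of orthonormal functions $\varphi_s\in L^2(\mu)$ and of functions that vanish almost everywhere. Put $k:=\sum_s|\varphi_s|^2$. Then $\int k\,d\mu\le r$, and for almost every $y\in Y$,
$$|g(y)|^2\le k(y)\,\|g\|_{L^2(\mu)}^2\qquad\text{for all }g\in\mathcal S.$$
Fix such a point $y$. Take $p$ from Lemma 4.2 and $g\in\mathcal S$ with $|g-p|\le\varepsilon^{1/4}$ on $Y$. Since $\lambda\ge9$, we have $|g(y)|^2\ge(1-e^{-9/4})^2\ge\frac45$.

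In case (i), $\varepsilon^{1/2}|Y|\,w(y)\le\varepsilon^{1/2}|Y||\Omega|\le1$. Hence
$$\|g\|_{L^2(\mu)}\le(1810^{d/2}+1)\,w(y)^{-1/2},$$
and so $k(y)\ge5000^{-d}w(y)$.

In case (ii), Lemma 2.1 gives $w\le2^dw(y)$ on $y+\frac12B_y$. Outside this set, $|p|\le1/(e+V)$. Also $\varepsilon^{1/4}\le1/(e+V)$ and $\mu(Y)=V$. Hence
$$\|g\|_{L^2(\mu)}\le3620^{d/2}+\frac{2\sqrt V}{e+V}\le3620^{d/2}+1,$$
and so $k(y)\ge5000^{-d}$.

In both cases, integration with respect to $\mu$ gives $r\ge5000^{-d}V$. ∎

**Example 4.4.** The assumption on $\varepsilon$ cannot be dropped. Take $Y=[0,\varrho]$, $\Omega=[-\varrho,0]$, and $\phi(\xi)=\xi^2/2$, so that $\kappa=e^{-(y+\xi)^2/2}$. Random Fourier features [13] give $r_\varepsilon=\mathcal O(\varepsilon^{-2}\log(\varrho/\varepsilon))$. For $\varepsilon=\varrho^{-1/3}$ and $\varrho\to\infty$, the volume $V$ has order $\varrho\sqrt\lambda$, so $r_\varepsilon=o(V)$. Thus, for fixed $d$, condition (ii) is of the right form.

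The lower bound already holds for small kernel matrices.

**Corollary 4.5.** *Let $Y$ be $\gamma$-thick and $\lambda\ge C\log(e+V)$, where $C=C(d,\gamma)$ is sufficiently large. Then there are $n\le(128/\gamma)^dV$ nodes $y_j\in Y$ and $n$ frequencies $\xi_k\in\Omega$ such that every matrix within entrywise distance $\varepsilon$ of $(\kappa(y_j,\xi_k))$ has rank at least $10^{-4d}V$.*

*Proof.* Let $\tilde\kappa$ be the sum in (2.1) with $n=r_\varepsilon$ terms. By minimality, the $a_s$ are linearly independent, and so are the $b_s$. Choose nodes for which $|\det(a_s(y_j))|$ is at least half its supremum, and choose the frequencies likewise. Cramer's rule gives
$$\tilde\kappa(y,\xi)=\sum_{j,k}L_j(y)\,\tilde\kappa(y_j,\xi_k)\,L'_k(\xi),\qquad|L_j|,|L_k'|\le2.$$
Replace the matrix $(\tilde\kappa(y_j,\xi_k))$ in this formula by the given matrix. The result approximates $\kappa$ with error at most $9n^2\varepsilon$. By Theorem 3.3, this is at most $\sqrt\varepsilon$ for large $C$.

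Now apply Theorem 4.3(ii) with accuracy $\sqrt\varepsilon$. By (2.3), the corresponding volume lies between $2^{-d}V$ and $V$. ∎

## 5. The Laplace transform on cones

Let $K\subset\mathbb R^{d-1}$ be a convex body with the origin in its interior. Let $\Gamma:=\{t(1,x):t\ge0,\ x\in K\}$, let $\Gamma^*$ be its dual cone, and put $u:=(1,0,\dots,0)$. Every closed pointed convex cone with nonempty interior has this form in suitable coordinates. We consider $\kappa(y,\xi)=e^{-\langle y,\xi\rangle}$ on
$$Y:=\{y\in\Gamma:\langle y,u\rangle\le1\},\qquad\Omega:=\{\xi\in\Gamma^*:\langle u,\xi\rangle\le R\}.$$
Up to normalization, the Holmes–Thompson volume of a ball of radius $\rho$ in the Funk geometry of $K$ is
$$v_K(\rho):=\int_{(1-e^{-\rho})K}|(K-x)^\circ|\,dx,$$
see [7]. For $d=1$, we read $v_K=1$.

**Theorem 5.1.** *Let $d\le\lambda\le R$ and*
$$W:=\frac{\lambda^d}{d}\int_0^{\log(1+R/\lambda)}v_K(\rho)\,d\rho.$$
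*Then $Y$ is $\frac1{16}$-thick, $W\le V\le2^dW$, and $r_\varepsilon\le4096^dW$. Under either condition of Theorem 4.3, also $r_\varepsilon\ge5000^{-d}W$.*

*Proof.* Put $\tau:=\lambda/R$, $\hat y:=y+\tau u$, and $T(z):=\{\xi\in\Gamma^*:\langle z,\xi\rangle\le\lambda\}$. For $y\in Y$, we have
$$T(\hat y)\subset F_y\subset2T(\hat y). \tag{5.1}$$
Write $[a,b]:=(a+\Gamma)\cap(b-\Gamma)$. A vector $\eta$ lies in $[-\hat y,\hat y]$ exactly if $|\langle\eta,\xi\rangle|\le\lambda$ on $T(\hat y)$. Since $0\in F_y$, it follows from (5.1) that
$$\tfrac14[-\hat y,\hat y]\subset B_y\subset[-\hat y,\hat y]. \tag{5.2}$$

The set $\frac{39}{40}y+\frac1{80}[0,\hat y]$ lies in $Y$, because $\langle\hat y,u\rangle\le2$. By (5.2), it also lies in $y+\frac1{10}B_y$. Its volume is $160^{-d}|[-\hat y,\hat y]|\ge160^{-d}|B_y|$. This proves thickness.

For $z=t(1,x)$, the slice of $\Gamma^*$ on which $\langle(1,x),\xi\rangle=s$ projects onto $-s(K-x)^\circ$ in the last $d-1$ coordinates. Hence
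$$|T(z)|=\frac1d\Bigl(\frac\lambda t\Bigr)^d|(K-x)^\circ|.$$
Moreover, $dz=t^{d-1}\,dt\,dx$, and $z\in\tau u+Y$ means $\tau\le t\le1+\tau$ and $x\in(1-\tau/t)K$. Substituting $t=\tau e^\rho$ gives $\int_Y|T(\hat y)|\,dy=W$. The assertions now follow from (5.1) and Theorems 3.3 and 4.3. ∎

The partition also yields a discrete Laplace transform
$$f_j=\sum_{k=1}^N\hat f_ke^{-\langle y_j,\xi_k\rangle},\qquad j=1,\dots,N,$$
for $d\le\lambda\le R$. Let $Y_m$, with centers $z_m$, be the $M$ cells of Lemma 3.2. Exchanging the two variables, after rescaling by $R$, gives $M'$ cells $\Omega_l$ with centers $\zeta_l$ and the same bound on their number. Put $\hat\xi:=\xi+\lambda u$ and $q:=\lceil100\lambda\rceil$.

**Algorithm 1** (Laplace transform on a cone). All multi-indices satisfy $|\alpha|<q$.

1. For each $l$, compute $g_{l,\alpha}=\sum_{\xi_k\in\Omega_l}\hat f_k(-\xi_k)^\alpha/\alpha!$.
2. For each $m$, compute $h_{m,\alpha}=\sum_lg_{l,\alpha}$, summing over all $l$ with $\langle\hat z_m,\hat\zeta_l\rangle<16\lambda$.
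3. For $y_j\in Y_m$, return $\tilde f_j=\sum_\alpha h_{m,\alpha}y_j^\alpha$.

By (5.2) and its analogue for $\Gamma^*$, the value $\langle\hat y,\hat\xi\rangle$ on $Y_m\times\Omega_l$ lies between $\frac14$ and $\frac94$ times $\langle\hat z_m,\hat\zeta_l\rangle$. Also $0\le\langle\hat y,\hat\xi\rangle-\langle y,\xi\rangle\le3\lambda$. Hence $\kappa\le\varepsilon$ on the omitted blocks. On the others, $\langle y,\xi\rangle\le36\lambda$, and the Taylor error is at most $(36\lambda)^q/q!\le\varepsilon$. Thus $\|\mathbf f-\tilde{\mathbf f}\|_\infty\le\varepsilon\|\hat{\mathbf f}\|_1$ in exact arithmetic.

We regard the assignment of points to cells and the list of blocks as precomputation. The remaining cost is
$$\mathcal O\Bigl(\tbinom{q-1+d}{d}(N+MM')\Bigr)\le C^d\Bigl(\frac{\lambda^d}{d!}N+\frac{d!}{\lambda^d}V^2\Bigr)$$
operations, with an absolute constant $C$.

We return to polynomials in the unit disk. As in [8], let $\mathbf A=(e^{2\pi ix_j\xi_k})$ and $\mathbf K=(e^{-y_j\xi_k})$ be $N\times N$ matrices with $y_j\ge0$ and $\xi_k\in[1,N]$. The method of [8] approximates the Hadamard product $\mathbf A\odot\mathbf K$ by
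$$\sum_{s=1}^r\operatorname{diag}(\mathbf a_s)\,\mathbf A\,\operatorname{diag}(\mathbf b_s) \tag{5.3}$$
with $r=\mathcal O(\lambda\log(N/\varepsilon))$ Fourier transforms.

**Corollary 5.2.** *For $N\ge2$ and $\lambda\ge1$, entrywise accuracy $\varepsilon$ is attained in (5.3) with $r=\mathcal O(\lambda\log N)$. There are absolute constants $c,C>0$ such that, for large $N$ and $C\log\log N\le\lambda\le\sqrt N$, some nodes and exponents require $r\ge c\lambda\log N$.*

*Proof.* All entries of $\mathbf A$ have modulus one, so the least $r$ is the entrywise $\varepsilon$-rank of $\mathbf K$. Rows with $y_j>\lambda$ may be set to zero. For the others, rescale and apply Theorem 5.1 with $d=1$ and $R=\lambda N$.

For the lower bound, take $y\in[0,1]$ and write $e^{-y\xi}=e^{-y}e^{-y(\xi-1)}$. Apply Corollary 4.5 to the second factor, with $R=N-1$ and accuracy $e\varepsilon$. The volume has order $\lambda\log N$, so at most $N$ nodes are needed. ∎

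## 6. Examples

**Boxes in growing dimension.** Let $Y=[0,1]^d$, $\Omega=[0,R]^d$, $\phi=0$, and $d\le\lambda\le dR$. With $\hat y_i:=y_i+\lambda/(dR)$, the body $F_y$ contains $\prod_i[0,\lambda/(d\hat y_i)]$, and $\sum_i\hat y_i\xi_i\le2\lambda$ on $F_y$. Hence
$$\frac1d\sum_i\frac{|\eta_i|}{\hat y_i}\le\|\eta\|_y\le4\max_i\frac{|\eta_i|}{\hat y_i}.$$
So $|B_y|\le(2e)^d\prod_i\hat y_i$, while $Y\cap(y+\frac1{10}B_y)$ contains a box with sides $\hat y_i/40$. Therefore $Y$ is $\frac1{8e}$-thick.

Let $A:=\frac\lambda d\log\frac{edR}\lambda$ be the area of the part of $[0,1]\times[0,R]$ where $y\xi\le\lambda/d$. Then $A^d\le V$. Bounding the indicator function by $e^{d-d\langle y,\xi\rangle/\lambda}$ gives $V\le(eA)^d$. If also $\lambda\ge\max\{9,2d\log R\}$, we conclude that
$$r_\varepsilon^{1/d}\asymp\frac\lambda d\log\frac{edR}\lambda$$
with absolute constants. The tensor product of the scheme in [8] has order $\lambda\log(R/\varepsilon)$ terms per coordinate.

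**Three families of cones.** Fix the cone, let $R/\lambda$ be large, put $L:=\log(R/\lambda)$, and assume $\varepsilon\le R^{-C}$ with $C$ large enough for condition (i). Theorem 5.1 gives the following orders, with constants depending on the cone.

| cone | order of $r_\varepsilon$ |
|---|---|
| polyhedral | $\lambda^dL^d$ |
| Lorentz, $d\ge3$ | $\lambda^d(R/\lambda)^{(d-2)/2}$ |
| real positive semidefinite $n\times n$ matrices, $d=\frac{n(n+1)}2$ | $\lambda^d(R/\lambda)^{\lfloor n^2/4\rfloor/2}L^{\,n\bmod2}$ |

For a polytope $K$ with $\mathcal F$ flags, $v_K(\rho)\sim\mathcal F\rho^{d-1}/((d-1)!)^2$ as $\rho\to\infty$ by [7]. Hence $W\sim\mathcal F(\lambda L)^d/(d!)^2$. In this case, condition (ii) shows that $\varepsilon\le(\log R)^{-C}$ suffices.

For the Euclidean unit ball $K$, we have $|(K-x)^\circ|=|K|(1-\|x\|_2^2)^{-d/2}$, which gives the second line.

For the third line, congruence invariance gives $|T(z)|=c_n\lambda^d\det(z)^{-(n+1)/2}$. Write the eigenvalues of $z$ as $e^{a_1}\ge\dots\ge e^{a_n}$. Up to a constant, $W/\lambda^d$ is the integral of
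$$\exp\Bigl(\sum_i\tfrac{n+1-2i}2\,a_i\Bigr)\prod_{i<j}\bigl(1-e^{a_j-a_i}\bigr).$$
The domain lies between two regions in which all $a_i$ range over an interval of length $L+\mathcal O(1)$. The main contribution has the first $\lfloor n/2\rfloor$ variables near the upper end and the last $\lfloor n/2\rfloor$ near the lower end. For odd $n$, the middle variable is free and contributes the factor $L$.

Thus the polynomial bound $(R\lambda)^{d/2}$ is too large by a factor $R/\lambda$ on the Lorentz cone. On large semidefinite cones, its exponent of $R$ is about twice the true one.

**Softmax kernels.** Let $\Omega$ be any convex body, $\phi=0$, and $Y=R(\Omega-\Omega)^\circ$ with $R\ge\lambda$. Since $D\le R$ on $Y\times\Omega$, the cap $F_y$ contains a translate of $\frac\lambda R\Omega$, and so $B_y\subset Y$. Also $\|y\|_y\le1$. Hence
$$\tfrac{19}{20}y+\tfrac1{20}B_y\subset Y\cap(y+\tfrac1{10}B_y),$$
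and $Y$ is $\frac12$-thick. For $\lambda\ge d$ and under either condition of Theorem 4.3, the bounds (1.1) therefore hold with absolute constants for every convex body $\Omega$.

## 7. Summary

For thick spatial domains and sufficiently high accuracy, the rank of a normalized real exponential kernel is, up to $d$-th powers of constants, the volume of the region where the kernel cannot be neglected. On a convex cone, this replaces Rokhlin's number of dyadic intervals by an integrated Funk volume. In one dimension, it determines the order of the number of Fourier transforms in schemes of the form (5.3), within the range of Corollary 5.2.

We have not determined sharp constants, nor the rank for accuracies coarser than those of Theorem 4.3. It also remains open whether the term $V^2$ in the cost of Algorithm 1 can be replaced by a nearly linear one on every cone.
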